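# How Much SignSGD Outperforms Euclidean Methods: A Tight $d^{3/4}$ Law for $\ell_1$-norm Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\ell_\infty$-smoothness and $\ell_1$-norm stationarity, SGD needs $d$ times as many iterations as SignSGD, where $d$ is the dimension (Tao et al., 2026a). The same factor separates Muon from SGD with momentum (Tao et al., 2026b). Both results concern fixed update rules, so they leave open how much of the gap is due to the geometry. We determine this for the class of all methods that move in the span of the observed gradients. First, the factor $d$ can be improved: Nesterov momentum with a random extrapolation length needs only $O(d^{3/4}L_\infty\Delta/\epsilon^2)$ iterations. Second, the exponent $3/4$ is optimal. In high dimension we construct one function on which every span method needs $\widetilde\Omega(d^{3/4}L_\infty\Delta/\epsilon^2)$ iterations, even with randomization, exact gradients and exact line searches. With noise of total variance $\sigma^2$, the optimal stochastic term is $\widetilde\Theta(d^{3/2}\sigma^2L_\infty\Delta/\epsilon^4)$. The same bounds hold in the spectral geometry of Muon.

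## 1 Introduction

Sign-based optimizers are steepest descent methods for non-Euclidean norms, and recent theory explains their advantage by analyzing them in those norms. Let $f:\mathbb R^d\to\mathbb R$ be $L_\infty$-smooth in the $\ell_\infty$-norm, with initial gap at most $\Delta$, and put
$$\kappa=L_\infty\Delta/\epsilon^2 .$$
Tao et al. (2026a) prove that SignSGD reaches $\|\nabla f\|_1\le\epsilon$ in $O(\kappa)$ iterations, while constant-step SGD needs $\Omega(d\kappa)$. In the matrix setting, Tao et al. (2026b) show that heavy-ball momentum with fixed parameters pays the same dimension factor.

SGD is one of many methods that ignore the coordinate system. Others include Nesterov momentum, normalized and norm-clipped SGD, nonlinear conjugate gradients, and L-BFGS with scalar initialization. All of them keep their iterates in the span of past gradients. We ask whether the factor $d$ holds for this whole class.

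It does not, and the correct factor is $d^{3/4}$. The table gives the complexities for noise of total variance $\sigma^2$, with tildes hiding powers of $\log d$.

| Method | Iterations | Stochastic term of the sample complexity |
|---|---|---|
| SGD | $\Theta(d\,\kappa)$ | $O(d^{2}\,\kappa\sigma^2/\epsilon^2)$ |
| **Best span method (this paper)** | $\widetilde\Theta(d^{3/4}\kappa)$ | $\widetilde\Theta(d^{3/2}\kappa\sigma^2/\epsilon^2)$ |
| SignSGD | $\Theta(\kappa)$ | $O(d\,\kappa\sigma^2/\epsilon^2)$ |

Our contributions are the following.

- **A faster Euclidean method.** Randomized Nesterov momentum attains the middle row for every $d$ and every $\kappa\ge1$. It uses neither function values nor restarts (Theorem 1).
- **A matching lower bound.** In high dimension, no span method improves either entry by more than logarithmic factors (Theorem 2). The iteration bound also holds for every deterministic algorithm that is not told the coordinate basis (Corollary 3).
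- **Extension to Muon.** For $m\times n$ matrices with $m\le n$, Muon's iteration advantage over the best span method is $\widetilde\Theta(m^{3/4})$ (Theorem 5).

## 2 Related Work

**Sign-based methods.** SignSGD was analyzed by Bernstein et al. (2018), and Balles et al. (2020) connected it to $\ell_\infty$-smoothness. Muon (Jordan et al., 2024) is its matrix counterpart. Jiang et al. (2024) proved an $\ell_1$-norm lower bound for SGD in order to separate it from AdaGrad. The closest works to ours are Tao et al. (2026a,b), whose lower bounds concern specific algorithms with fixed hyperparameters.

**Momentum in non-convex optimization.** Our algorithm is a discrete form of continuized Nesterov acceleration (Even et al., 2021). Querying at a random point of a step is central to Cutkosky et al. (2023), and we use the exponential version of Zhang and Cutkosky (2024). Bounding an averaged gradient by the momentum is familiar from $O(\epsilon^{-7/4})$ analyses under Lipschitz Hessians (Li and Lin, 2022; Hermant et al., 2026). Our observation is that $\ell_\infty$-smoothness can replace the Hessian assumption when the target is the $\ell_1$-norm.

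**Lower complexity bounds.** We use the zero-chains and resisting rotations of Carmon et al. (2020, 2021) and the Bernoulli masking of Arjevani et al. (2023). Smoothed maxima with staggered offsets come from Guzmán and Nemirovski (2015). Carmon et al. (2021) combine stiff chains with weakly non-convex terms. Sharp $\epsilon^{-7/4}$ lower bounds were recently obtained by Zhou (2026) and Zhang et al. (2026), and Kornowski (2026) treats Goldstein stationarity. These non-convex results are Euclidean and do not directly give our bound. For example, a quadratic chain of length $n$ has $\ell_\infty$-smoothness constant of order $n$.

## 3 Span Methods: Upper Bound and Lower Bound

### 3.1 Notations and Assumptions

We write $\Lambda=\lceil\log_2d\rceil$ and take $x_0=0$ without loss of generality. The symbols $c,C,\lesssim$ refer to universal constants.

**Assumption 1 (Lower bounded objective).** $f(x_0)-\inf f\le\Delta$.

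**Assumption 2 (Standard noise model).** At step $t$ the oracle returns $B$ conditionally independent, unbiased samples of $\nabla f(x_t)$. Each has mean squared Euclidean error at most $\sigma^2$. Their average is $g_t$, and $T$ steps use $N=BT$ samples.

**Assumption 3 ($\ell_\infty$-smoothness).** For all $x,y$,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac{L_\infty}{2}\|y-x\|_\infty^2 .$$

The separable noise model of Tao et al. (2026a) bounds the variance of coordinate $i$ by $\sigma_i^2$. It implies Assumption 2 with $\sigma=\|\boldsymbol\sigma\|_2$.

**Definition (Span method).** Every query point, and the output, lies in the linear span of the gradient samples received earlier. The coefficients are unrestricted. They may be random, and they may depend on function values or on $f$ itself.

### 3.2 Upper Bound Theory of Span Methods

**Algorithm 1 (Randomized Nesterov momentum).** Set $\tau=\lceil d^{1/4}\rceil$, $\beta=1-1/\tau$ and $u_{-1}=0$. For $t=0,\dots,T-1$, draw an independent $\xi_t\sim\mathrm{Exp}(1)$ and update
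$$u_t=\beta u_{t-1}-\frac{g_t}{L_\infty},\qquad x_{t+1}=x_t-\frac{g_t}{L_\infty}+\xi_t\,\beta u_t .$$

Replacing $\xi_t$ by its mean gives ordinary Nesterov momentum.

**Theorem 1 (Upper bound).** Under Assumptions 1–3, for $T\ge2\tau$, Algorithm 1 satisfies
$$\frac1{T-\tau+1}\sum_{t=0}^{T-\tau}\mathbb E\|\nabla f(x_t)\|_1\le35\,\tau^{3/2}\sqrt{\frac{L_\infty\Delta}{T}+\frac{\sigma^2}{B}} .$$
For $\kappa\ge1$, accuracy $\epsilon$ is therefore reached with $B=O(1+d^{3/4}\sigma^2/\epsilon^2)$ and
$$T=O(d^{3/4}\kappa),\qquad N=O\big(d^{3/4}\kappa+d^{3/2}\kappa\sigma^2/\epsilon^2\big).$$

The proof is in Appendix A.

### 3.3 Lower Bound Theory of Span Methods

**Theorem 2 (Lower bound).** Suppose that $d\ge C$ and
$$C\Lambda^4\le\kappa\le d^{1/4}\Lambda^5.\tag{1}$$

1. There is a $C^\infty$ function $f$ satisfying Assumptions 1 and 3 on which every span method with exact gradients has
$$\|\nabla f(x_t)\|_1\ge2\epsilon\qquad\text{for all } t<c\,d^{3/4}\kappa/\Lambda^5 .$$
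2. For every $\sigma>0$ there are a function and an oracle satisfying Assumptions 1–3 on which every span method using
$$N\le c\,\frac{d^{3/2}\kappa\,\sigma^2}{\Lambda^9\epsilon^2}$$
samples has $\mathbb E\min_t\|\nabla f(x_t)\|_1\ge\epsilon$.

**Corollary 3 (Unknown basis).** Let $f$ be the function in part 1. For every deterministic algorithm using exact values and gradients, there is an orthogonal matrix $Q$ with the following property. When the algorithm is run on $x\mapsto f(Qx)$, it has $\|\nabla f(Qx_t)\|_1\ge2\epsilon$ for the same range of $t$.

*Proof Sketch.* Take $L_\infty=\epsilon=1$ and ignore logarithms. A dense gradient with unit $\ell_1$-norm has Euclidean norm $d^{-1/2}$. The gap $\kappa$ can therefore pay for $K=\kappa\sqrt d$ links of unit Euclidean length. We make each link cost $J=d^{1/4}$ queries. The full proof is in Appendix B.

**Step 1: An Outer Chain with Bounded Gradient.** A binary recursion gives a chain of $K$ links whose first three derivatives are polylogarithmic in the $\ell_\infty$ sense. Until the chain is finished, some partial derivative is at most $-1/\Lambda$.

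**Step 2: A Relay.** A second function passes a force through $J$ coordinates, revealing one per query. Its curvature does not add up over these coordinates.

**Step 3: Inserting the Relays.** Each link gets a relay. The resulting stiff term has curvature $J^2$, but it is invariant under translating any whole link. The slopes along these translations thus vary slowly. After multiplication by $d^{-1/2}$, smoothness allows $J=d^{1/4}$.

**Step 4: Dimensional Lifting.** We realize each translation direction as an equal mixture of a sparse vector and a dense vector. The dense part makes the $\ell_1$-norm of the gradient large. The sparse part controls the progress of the chain. A first-order correction keeps the two parts in the same proportion in every observed gradient, so no linear combination of gradients separates them. ∎

## 4 What the Sign Operator Buys: Comparison Between SignSGD and Span Methods

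**Deterministic term.** Exact gradients satisfy the separable noise model for every $\boldsymbol\sigma$. Part 1 of Theorem 2 thus holds under exactly the assumptions of Tao et al. (2026a). In the range (1), SignSGD beats every span method by a factor $\widetilde\Omega(d^{3/4})$, and Theorem 1 shows that this exponent cannot be raised.

**Stochastic term.** Under Assumption 2, the expected $\ell_1$-error of $g_t$ is at most $\sigma\sqrt{d/B}$. The SignSGD analysis of Tao et al. (2026a) then gives the last row of the table, so the advantage in samples is $\widetilde\Omega(\sqrt d)$.

A separation also holds in the separable model. The oracle in part 2 obeys a fixed profile with $\|\boldsymbol\sigma\|_1\lesssim\kappa\sqrt d\,\sigma/\Lambda^4$ (Appendix B.5). For that profile, every span method needs
$$N\gtrsim\frac{\sqrt d}{\kappa^2\Lambda}\cdot\frac{\kappa\|\boldsymbol\sigma\|_1^2}{\epsilon^2}.$$
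The second factor is the stochastic term of SignSGD.

**The role of randomization.** The random length in Algorithm 1 cannot be replaced by any deterministic rule based on gradients.

**Proposition 4.** Let $d\ge2$ and $1\le T\le(d-1)(\kappa-5)/20$. For every deterministic span method that observes only gradients, some $f$ satisfying Assumptions 1 and 3 has $\|\nabla f(x_t)\|_1>\epsilon$ for all $t<T$.

The proof is in Appendix C. It explains why the factor $d$ persists for ordinary momentum methods.

## 5 Matrix Optimizers

For $F:\mathbb R^{m\times n}\to\mathbb R$ with $m\le n$, replace the $\ell_\infty$-, $\ell_2$- and $\ell_1$-norms by the spectral, Frobenius and nuclear norms.

**Theorem 5.** Theorems 1 and 2 hold in this setting with $d$ replaced by $m$.

*Proof.* Appendix A uses only duality and the inequalities $\|\cdot\|_\infty\le\|\cdot\|_2$ and $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$. Their matrix versions hold with $m$ in place of $d$.

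For the lower bound, use the diagonal embedding $F(W)=f(W_{11},\dots,W_{mm})$ of Tao et al. (2026a). It preserves smoothness because $|W_{ii}|\le\|W\|_{\rm op}$. All gradient samples, and hence all iterates, are diagonal. On diagonal matrices the three matrix norms equal the three vector norms. ∎

Tao et al. (2026b) prove that SGD and heavy-ball SGD have complexity $\Theta(m\kappa+m^2\kappa\|\Sigma\|_F^2/\epsilon^2)$, where $\Sigma^2$ bounds the noise covariance. Under their assumptions, Algorithm 1 improves the two terms by factors $m^{1/4}$ and $m^{1/2}$. Muon needs $O(\kappa)$ iterations, so its advantage over the best span method is $\widetilde\Theta(m^{3/4})$ in the range (1).

## 6 Conclusion

The factor $d$ between SignSGD and SGD has two parts. A factor $d^{1/4}$ is removed by randomized momentum. The remaining $d^{3/4}$ is unavoidable for span methods, up to logarithms.

Three questions remain open. At the upper end of (1) our chain has length of order $d$, and we do not determine the complexity for larger $\kappa$. We do not treat randomized queries outside the span. Finally, our stochastic term is tight for the standard noise model, but we do not determine it for each separable profile.

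## A Proof of Theorem 1

Write $L=L_\infty$ and $D_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. For any $h$,
$$\langle\nabla f(y)-\nabla f(x),h\rangle=D_f(x,y+h)-D_f(x,y)-D_f(y,y+h).$$
Maximizing over $\|h\|_\infty=\|y-x\|_\infty$ and using Assumption 3 gives
$$\|\nabla f(y)-\nabla f(x)\|_1\le3L\|y-x\|_\infty\le3L\|y-x\|_2.\tag{2}$$
In particular, by induction, all iterates have finite second moments.

**Energy bound.** Let $y_0=x_0$ and $y_{t+1}=x_t-g_t/L$, so that $x_t=y_t+\xi_{t-1}\beta u_{t-1}$. Integration by parts against the exponential density gives
$$\mathbb Ef(x_t)=\mathbb Ef(y_t)+\mathbb E\langle\nabla f(x_t),\beta u_{t-1}\rangle .$$
Smoothness and unbiasedness give
$$\mathbb Ef(y_{t+1})\le\mathbb Ef(x_t)-\frac{\mathbb E\|\nabla f(x_t)\|_2^2}{2L}+\frac{\sigma^2}{2LB},$$
$$\frac L2\mathbb E\|u_t\|_2^2\le\frac{L\beta^2}2\mathbb E\|u_{t-1}\|_2^2-\mathbb E\langle\nabla f(x_t),\beta u_{t-1}\rangle+\frac{\mathbb E\|\nabla f(x_t)\|_2^2}{2L}+\frac{\sigma^2}{2LB}.$$
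When these three relations are added, the gradient terms cancel. Sum over $t<T$ and use $1-\beta^2\ge1/\tau$ to get
$$\frac{L}{2\tau}\sum_{t<T}\mathbb E\|u_t\|_2^2\le\Delta+\frac{T\sigma^2}{LB}.$$
Put $\mathcal U=\sum_{t<T}\mathbb E\|u_t\|_2$ and $\mathcal E=\sqrt{L\Delta/T+\sigma^2/B}$. By Cauchy–Schwarz,
$$L\,\mathcal U\le T\sqrt{2\tau}\,\mathcal E.\tag{3}$$

**Averaging over windows.** For $0\le a\le T-\tau$, let $I_a=\{a,\dots,a+\tau-1\}$. By (2),
$$\|\nabla f(x_a)\|_1\le\sqrt d\,\Big\|\frac1\tau\sum_{t\in I_a}\nabla f(x_t)\Big\|_2+3L\sum_{t\in I_a}\|x_{t+1}-x_t\|_2.\tag{4}$$
The noise is a martingale difference sequence, so its average over $I_a$ has expected norm at most $\sigma/\sqrt{B\tau}$. Since $g_t=L(\beta u_{t-1}-u_t)$,
$$\sum_{t\in I_a}g_t=L\Big(u_{a-1}-u_{a+\tau-1}-\frac1\tau\sum_{t\in I_a}u_{t-1}\Big).$$
Summed over $a$, the expected norms of these vectors total at most $3L\,\mathcal U$.

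Also $x_{t+1}-x_t=u_t-\beta u_{t-1}+\xi_t\beta u_t$, so $\sum_t\mathbb E\|x_{t+1}-x_t\|_2\le3\,\mathcal U$. Each $t$ lies in at most $\tau$ windows.

Now average (4) over its $T-\tau+1\ge T/2$ values of $a$. Using $\sqrt d\le\tau^2$ and (3), the result is at most
$$\frac2T(3\tau+9\tau)L\,\mathcal U+\frac{\tau^{3/2}\sigma}{\sqrt B}\le(24\sqrt2+1)\,\tau^{3/2}\mathcal E\le35\,\tau^{3/2}\mathcal E.\qquad∎$$

## B Lower Bound for Span Methods

For a smooth scalar or vector map $\Phi$, define
$$|\Phi|_i=\sup_x\ \sup_{\|h_1\|_\infty,\dots,\|h_i\|_\infty\le1}\big\|\nabla^i\Phi(x)[h_1,\dots,h_i]\big\|_\infty .$$
Throughout, $K=2^{n+1}-1\le d$, so $n+1\le\Lambda$.

### B.1 The Outer Chain

**Lemma 1.** There is a $C^\infty$ function $P:\mathbb R^K\to\mathbb R$ such that:

1. $P(0)=0$, $P\ge-8K$, and $-1\le\partial_jP\le0$ for all $j$.
2. $|P|_i\lesssim\Lambda^{2i-1}$ for $i=1,2,3$.
3. Suppose $k$ is odd, $z_k\le4$, and $z_j=0$ for all $j>k$. Then $\partial_jP(z)=0$ for all $j>k$, and $\min_j\partial_jP(z)\le-1/\Lambda$.

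*Proof.* Fix a convex $C^\infty$ function $\psi$ with $\psi(u)=0$ for $u\le-1$ and $\psi(u)=u$ for $u\ge1$. Put $\operatorname{smax}(a,b)=b+\psi(a-b)$. This is at least $\max(a,b)$, and its gradient is a probability vector. It has the same value and gradient as $\max(a,b)$ when $|a-b|\ge1$.

Let $\Gamma_\ell=8\cdot2^\ell$. Define functions $P_\ell$ of $2^{\ell+1}-1$ variables by $P_0(z)=-z$ and
$$P_{\ell+1}(z',v,z'')=\operatorname{smax}\big(P_\ell(z')-\psi(v-1),\ \ P_\ell(z'')+\psi(3-v)-\Gamma_\ell\big).$$
By induction, $P_\ell(0)=0$ and all partial derivatives lie in $[-1,0]$.

*Derivatives.* The $i$-th derivative of a smoothed maximum is a convex combination of the $i$-th derivatives of its branches, plus products of lower derivatives of total order $i$. Hence $|P_\ell|_1\le\ell+1$. Each level then adds $O(\Lambda^2)$ to $|P_\ell|_2$, and consequently $O(\Lambda^4)$ to $|P_\ell|_3$.

*Slope.* We claim that $\min_j\partial_jP_\ell\le-1/(\ell+1)$ everywhere. In $P_{\ell+1}$, one branch always has slope $-1$ in $v$: the first if $v\ge2$, and the second if $v\le2$. If that branch has weight at least $1/(\ell+2)$, take the coordinate $v$. Otherwise the other branch has weight at least $(\ell+1)/(\ell+2)$, and the induction hypothesis applies to it.

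*Chain property.* Let $z$ be as in item 3. We claim that $P_\ell(z)\ge4-\Gamma_\ell$ and that $\partial_jP_\ell(z)=0$ for $j>k$. This is clear for $\ell=0$. In the induction step, $v$ has an even index, so $k$ is an odd position of $z'$ or of $z''$.

- If it is in $z'$, then $v=0$ and $z''=0$. The first branch is at least $4-\Gamma_\ell$, and the second equals $3-\Gamma_\ell$. So the second has weight zero. The derivative in $v$ is $-\psi'(-1)=0$.
- If it is in $z''$, the second branch is at least $4-2\Gamma_\ell=4-\Gamma_{\ell+1}$.

In both cases the remaining derivatives vanish by induction.

Finally, set $P=\operatorname{smax}(P_n,-\Gamma_n)$. It has the same value and gradient as $P_n$ at the points in item 3. ∎

### B.2 The Relay

For $y\in\mathbb R^J$ and $o\in\mathbb R$, define
$$r^{(J+1)}=o,\qquad r^{(i)}=r^{(i+1)}+\tfrac1J\tanh\!\big(J(y_i-r^{(i+1)})\big),\qquad r(y,o)=r^{(1)} .$$

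**Lemma 2.**

1. $|r(y,o)-o|\le1$, $r(0,0)=0$, and $r(y+a\mathbf 1,o+a)=r(y,o)+a$ for all $a$.
2. $|r|_1\le1$ and $|r|_2\le8J$.
3. If $0\le i<J$ and $y_{i+1}=\dots=y_J=o=0$, then the derivatives of $r$ in $y_{i+2},\dots,y_J$ and in $o$ vanish.

*Proof.* Item 1 is immediate. Put $\alpha_i=\tanh'(J(y_i-r^{(i+1)}))\in(0,1]$. Then
$$\nabla r^{(i)}=\alpha_ie_i+(1-\alpha_i)\nabla r^{(i+1)},$$
so every $\nabla r^{(i)}$ is a probability vector. Since $|\tanh''|\le2\tanh'$, for $\|h\|_\infty,\|h'\|_\infty\le1$ we have
$$|\nabla^2r^{(i)}[h,h']|\le(1-\alpha_i)\,|\nabla^2r^{(i+1)}[h,h']|+8J\alpha_i .$$
Backward induction gives item 2. In item 3 we have $r^{(i+2)}=0$, so $\alpha_{i+1}=1$ and $\nabla r^{(i+1)}=e_{i+1}$. ∎

### B.3 Inserting the Relays

The variable $\zeta$ consists of $K$ blocks $(s_k,y_{k,1},\dots,y_{k,J},o_k)$. We use the following notation.

- $r_k=r(\sqrt J\,y_k,o_k)$, and $\mathbf r=(r_1,\dots,r_K)$.
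- $\omega_k$ equals $(1,J^{-1/2},\dots,J^{-1/2},1)$ on block $k$ and zero elsewhere. Thus $\|\omega_k\|_2^2=3$, and moving along $\omega_k$ increases $s_k$, $r_k$ and $o_k$ at unit rate.
- $V_{k,i}$ is the coordinate subspace of all blocks before $k$, together with $s_k,y_{k,1},\dots,y_{k,i}$.

Fix $C^\infty$ functions $\varphi,\chi:\mathbb R\to[0,1]$. We require $\varphi=0$ on $[-3,3]$, $\varphi=1$ outside $(-4,4)$, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. Let $\mu=c_0/\Lambda^2$ for a small constant $c_0$, and put
$$\rho(u)=\int_0^u\varphi,\qquad\theta(u)=\mu\tanh(u/\mu),\qquad G_k(z)=\chi\Big(\sum_{j>k}z_j^{2\Lambda}\Big).$$
Define
$$p_k=s_k-\rho(s_k-o_k),\qquad q_k=G_k(s)\,\varphi(s_k)\,\theta(o_k),$$
and let $H=S+R$, where
$$S=P(p-q)-\sum_kq_k,\qquad R=\sum_kG_k(s-\mathbf r)\big[\rho(s_k-r_k)-\rho(s_k-o_k)\big].$$

Informally, the force on the current link acts on $s_k$ while $|s_k|$ is small. It passes into the relay when $|s_k|$ is large. The next link appears only after $o_k$ has moved.

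**Lemma 3.**

1. $H(0)=0$ and $H\ge-10K$.
2. $\langle\nabla R,\omega_j\rangle=0$ everywhere, for every $j$.
3. $|S|_i\lesssim\Lambda^{2i-1}$ for $i=1,2,3$. Also $|R|_1\lesssim\Lambda\sqrt J$ and $|R|_2\lesssim\Lambda^2J^2$.
4. If $k$ is odd, $0\le i<J$ and $\zeta\in V_{k,i}$, then
$$\nabla H(\zeta)\in V_{k,i+1}\qquad\text{and}\qquad\min_j\langle\nabla H(\zeta),\omega_j\rangle\le-\frac1{2\Lambda}.$$

*Proof.* *Only one term is active.* The closed support of $q_k$ lies in
$$\{|s_k|\ge3,\ \ |s_j|\le1\text{ for all }j>k\}.$$
Since $|r_k-o_k|\le1$, the closed support of the $k$-th term of $R$ lies in
$$\{|s_k-r_k|\ge2,\ \ |s_j-r_j|\le1\text{ for all }j>k\}.$$
Each family consists of pairwise disjoint closed sets. So near any point, at most one $q_k$ and at most one term of $R$ is nonzero.

*Items 1 and 2.* We have $|q_k|\le\mu$, and each bracket in $R$ is at most $1$ in absolute value. This gives item 1. The function $R$ depends only on the differences $s_k-r_k$ and $s_k-o_k$, which gives item 2.

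*Item 3.* Where $\sum_{j>k}z_j^{2\Lambda}\le1$, Hölder's inequality bounds the $i$-th derivative of this sum by
$$(2\Lambda)^i\sum_{j>k}|z_j|^{2\Lambda-i}\le(2\Lambda)^iK^{i/(2\Lambda)}\le(4\Lambda)^i .$$
Hence $|G_k|_i\lesssim\Lambda^i$. Since $|\theta|\le\mu$ and $|\theta|_i\lesssim\mu^{1-i}$, the product rule gives $|q_k|_i\lesssim\Lambda^{2i-2}$. The same bound holds for $\sum_kq_k$, by disjointness. Also $|p|_i\lesssim1$. The chain rule and Lemma 1 now give the bounds on $S$. For instance,
$$|S|_3\lesssim\Lambda^5+\Lambda^3\cdot\Lambda^2+\Lambda\cdot\Lambda^4 .$$

Regard a term of $R$ as a function of $(s,\mathbf r,o)$ on the region $|r_k-o_k|\le1$. Its first two derivatives are $O(\Lambda)$ and $O(\Lambda^2)$. Lemma 2 gives $|\mathbf r|_1\le\sqrt J$ and $|\mathbf r|_2\le8J^2$. Thus $|R|_1\lesssim\Lambda\sqrt J$ and $|R|_2\lesssim\Lambda^2J+\Lambda J^2$.

*Item 4: support of the gradient.* Let $\zeta\in V_{k,i}$. Then $o_k=0$, so $q_k=0$ and $p_k=s_k-\rho(s_k)\le4$. Also $p_j=q_j=0$ for $j>k$. Hence Lemma 1(3) applies at $p-q$. We check the coordinates outside $V_{k,i+1}$.

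- *A block $j>k$.* Both $q_j$ and the $j$-th term of $R$ vanish near $\zeta$. The dependence through $p_j$ is multiplied by $\partial_jP=0$. The dependence through the gates $G_l$ has zero derivative because $s_j=s_j-r_j=0$.
- *The coordinates $y_{k,i+2},\dots,y_{k,J}$.* They enter only through $r_k$, and Lemma 2(3) applies.
- *The coordinate $o_k$.* Its effect through $r_k$ vanishes by Lemma 2(3). Since $G_k(s)=G_k(s-\mathbf r)=1$ and $\theta'(0)=1$,
$$\partial_{o_k}p_k=\partial_{o_k}q_k=\partial_{o_k}R=\varphi(s_k).$$
Therefore $\partial_{o_k}S=-\varphi(s_k)$ and $\partial_{o_k}H=0$.

*Item 4: slope.* We have $\langle\nabla p_l,\omega_j\rangle=\mathbf 1[l=j]$. Together with item 2, this gives
$$\langle\nabla H,\omega_j\rangle=\partial_jP-\sum_l(1+\partial_lP)\,\langle\nabla q_l,\omega_j\rangle .$$
At most one summand is nonzero, and $0\le1+\partial_lP\le1$. In $\langle\nabla q_l,\omega_j\rangle$, the term that differentiates $\theta$ is nonnegative, and the other terms are $O(\Lambda\mu)$. So
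$$\langle\nabla H,\omega_j\rangle\le\partial_jP+O(c_0/\Lambda).$$
For small $c_0$, Lemma 1(3) finishes the proof. ∎

### B.4 Dimensional Lifting

Let $D$ be the power of two in $(d/4,d/2]$. Assume
$$K\le D,\qquad K(J+3)\le d/2,\qquad J\le D^{1/4}.\tag{5}$$
Among the coordinates of $x\in\mathbb R^d$, reserve $J+3$ *sparse* coordinates $(a_k,b_k,c_k,\eta_{k,1},\dots,\eta_{k,J})$ for each $k$. Reserve $D$ further *dense* coordinates $v$. Let $h_1,\dots,h_K\in\{\pm1\}^D$ be distinct rows of a Hadamard matrix.

Define a linear map $A_0:x\mapsto\zeta$ by
$$s_k=a_k,\qquad y_{k,i}=\frac{b_k}{\sqrt J}+\eta_{k,i}-\frac1J\sum_{i'}\eta_{k,i'},\qquad o_k=c_k .$$
Then $A_0A_0^\top=I$. Put $\hat\omega_k=\omega_k/\sqrt3$, and define the linear functionals
$$\lambda_k=\langle\hat\omega_k,A_0x\rangle=\frac{a_k+b_k+c_k}{\sqrt3},\qquad\nu_k=\frac{\langle h_k,v\rangle}{\sqrt D},\qquad w_k=\frac{\nu_k-\lambda_k}{\sqrt6}.$$
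Finally, define
$$Ax=A_0x+\sum_k\Big(\frac{\lambda_k+\nu_k}{\sqrt2}-\lambda_k\Big)\hat\omega_k,\qquad\tilde Ax=A_0x+(\sqrt2-1)\sum_k\lambda_k\hat\omega_k .$$
These maps have three properties.

1. $A^\top$ is an isometry. It sends $\hat\omega_k$ to $(\nabla\lambda_k+\nabla\nu_k)/\sqrt2$, and it agrees with $A_0^\top$ on the orthogonal complement of the $\omega_k$.
2. $Ax-\tilde Ax=\sum_kw_k\omega_k$, and every $w_k$ vanishes on the range of $A^\top$.
3. $\|\tilde Ax\|_\infty\le4\|x\|_\infty$ and $|w_k|\le2\sqrt D\,\|x\|_\infty$.

The unscaled hard function is
$$f_0(x)=\frac{H(\tilde Ax)}{\sqrt D}+\big\langle\nabla S(\tilde Ax),\Theta(x)\big\rangle,\qquad\Theta(x)=\sum_k\theta\Big(\frac{w_k}{\sqrt D}\Big)\,\omega_k .$$

**Lemma 4.**

1. $|f_0|_2\le C_1\Lambda^3$ for a universal $C_1$, and $f_0(0)-\inf f_0\lesssim K/\sqrt D+1/\Lambda$.
2. $\nabla f_0(A^\top\zeta)=D^{-1/2}A^\top\nabla H(\zeta)$ for every $\zeta$.
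3. If $k$ is odd, $0\le i<J$ and $\zeta\in V_{k,i}$, then $\|\nabla f_0(A^\top\zeta)\|_1\ge1/(5\Lambda)$.

*Proof.* The $\omega_k$ have disjoint supports, so $\|\Theta\|_\infty\le\mu$, $|\Theta|_1\lesssim1$ and $|\Theta|_2\lesssim1/\mu$. By Lemma 3 and (5),
$$|f_0|_2\lesssim\frac{\Lambda^3+\Lambda^2J^2}{\sqrt D}+\Lambda^5\mu+\Lambda^3+\frac\Lambda\mu\lesssim\Lambda^3 .$$
Moreover $f_0(0)=0$ and $f_0\ge-10K/\sqrt D-\mu|S|_1$. This proves item 1.

At $x=A^\top\zeta$ we have $w=0$, $\Theta=0$ and $\tilde Ax=\zeta$. Hence
$$\sqrt D\,\nabla f_0(x)=\tilde A^\top\nabla H(\zeta)+\sum_k\langle\nabla S(\zeta),\omega_k\rangle\nabla w_k .$$
By Lemma 3(2), we may replace $S$ by $H$ in the sum. The sum then equals $(A-\tilde A)^\top\nabla H(\zeta)$, which proves item 2.

For item 3, extend $h_j$ by zeros to $\mathbb R^d$. It has unit $\ell_\infty$-norm, and $Ah_j=\sqrt{D/6}\,\omega_j$. Thus
$$\|\nabla f_0(x)\|_1\ge\max_j\frac{|\langle\nabla H(\zeta),\omega_j\rangle|}{\sqrt6}\ge\frac1{2\sqrt6\,\Lambda}\ge\frac1{5\Lambda}.\qquad∎$$

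### B.5 Proofs of Theorem 2 and Corollary 3

**Scaling.** Put $\delta=10C_1\Lambda^4\epsilon/L_\infty$ and
$$f(x)=10\Lambda\epsilon\delta\,f_0(x/\delta).$$
Then $|f|_2\le L_\infty$, and
$$f(0)-\inf f\lesssim\frac{\epsilon^2}{L_\infty}\Big(\frac{\Lambda^5K}{\sqrt D}+\Lambda^4\Big).$$
Let $K$ be the largest number of the form $2^{n+1}-1$ that is at most $c_1\kappa\sqrt D/\Lambda^5$. Choose $c_1$ small, and then choose $C$ in (1) large. Then $K$ exists, $K\gtrsim\kappa\sqrt d/\Lambda^5$, and the gap is at most $\Delta$. Also $K\le c_1d^{3/4}$, so (5) holds for every $1\le J\le D^{1/4}$.

List the spaces $A^\top V_{k,i}$, for $k$ odd and $0\le i<J$, in lexicographic order:
$$U_0\subset U_1\subset\dots\subset U_{M-1},\qquad M=J(K+1)/2 .$$
Let $U_M$ be the range of $A^\top$. By Lemmas 3 and 4, for every $t<M$,
$$x\in U_t\quad\Longrightarrow\quad\nabla f(x)\in U_{t+1}\ \text{ and }\ \|\nabla f(x)\|_1\ge2\epsilon.\tag{6}$$

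**Part 1.** Take $J=\lfloor D^{1/4}\rfloor$. By (6) and induction, every span method has $x_t\in U_t$ for $t<M$. Since $M\gtrsim d^{3/4}\kappa/\Lambda^5$, the claim follows.

**Part 2.** Take $J=1$. Outside $U_{M-1}$, the oracle returns the exact gradient. For $x\in U_{M-1}$, let $U_t=A^\top V_{k,0}$ be the first listed space containing $x$. Let $e$ be the image under $A^\top$ of the coordinate vector of $y_{k,1}$. The oracle returns
$$\nabla f(x)+(Z/\pi-1)\langle\nabla f(x),e\rangle\,e,\qquad Z\sim\mathrm{Bernoulli}(\pi),$$
with a fresh $Z$ for each sample. This is unbiased.

Lemmas 3(3) and 4(2) give $|\langle\nabla f(x),e\rangle|\le C_2\Lambda^2\epsilon/\sqrt D$. So the variance is at most $\sigma^2$ if we set
$$\frac1\pi=1+\frac{D\sigma^2}{C_2^2\Lambda^4\epsilon^2}.$$

The sample always lies in $U_{t+1}$, and it lies in $U_t$ when $Z=0$. All iterates therefore stay in $U_{M-1}$ unless at least $M$ coins equal $1$. If $N\le M/(2\pi)$, Markov's inequality bounds the probability of that event by $1/2$. Then (6) gives $\mathbb E\min_t\|\nabla f(x_t)\|_1\ge\epsilon$. Finally,
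$$\frac M{2\pi}\gtrsim\frac{d^{3/2}\kappa\sigma^2}{\Lambda^9\epsilon^2}.\qquad∎$$

**The profile used in Section 4.** The unit vector $e$ is supported on $a_k,b_k,c_k$ and the dense coordinates. Its dense entries are at most $D^{-1/2}$ in absolute value. So the oracle obeys the separable model with $\sigma_i=\sigma$ on $3K$ coordinates, $\sigma_i=\sigma/\sqrt D$ on the dense coordinates, and $\sigma_i=0$ elsewhere. By (1),
$$\|\boldsymbol\sigma\|_1=(3K+\sqrt D)\,\sigma\lesssim\kappa\sqrt d\,\sigma/\Lambda^4 .$$

**Proof of Corollary 3.** The function $f$ depends only on the projection of its argument onto
$$\mathcal Z=U_M\oplus\operatorname{span}\{\nabla w_k\},$$
which has dimension $K(J+3)\le d/2$. Fix an orthonormal basis of $\mathcal Z$ adapted to the spaces $U_t$. We choose the images of its vectors under $Q^\top$ adaptively, starting with those of $U_0$.

After query $x_t$, choose the images of the new basis vectors of $U_{t+1}$ to be orthonormal and orthogonal to all earlier images and to $x_0,\dots,x_t$. After $M$ queries, choose the remaining images in the same way. There is room because $M\le d/2$.

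The projection of $Qx_t$ onto $\mathcal Z$ then lies in $U_t$. By (6), the answer to query $t$ is determined by the images chosen so far, and $\|\nabla f(Qx_t)\|_1\ge2\epsilon$. ∎

## C Proof of Proposition 4

We combine the constant-gradient resisting oracle (Chewi et al., 2023; Tao et al., 2026a) with one sparse–dense pair.

Let $D=d-1$ and $\gamma=2/\sqrt D$. Let $\lambda(x)$ be the first coordinate of $x$, and let $\nu(x)$ be the sum of the other coordinates divided by $\sqrt D$. Put
$$g=-(\nabla\lambda+\nabla\nu)/\sqrt D,\qquad\delta=5\epsilon/L_\infty .$$
Run the algorithm with the constant answer $\epsilon g$. All its queries are multiples of $g$, so they satisfy $\lambda=\nu$.

Let $Y=\{\lambda(x_t)/\delta:t<T\}$, and define
$$f_0(x)=-\int_0^{\lambda(x)}\big(\gamma-\operatorname{dist}(a,Y)\big)_+\,da+\tanh\frac{\lambda(x)-\nu(x)}{\sqrt D}.$$
This function is $5$-smooth in the $\ell_\infty$-norm. Its gap is at most $T\gamma^2+1$, and its gradient equals $g$ at every $x_t/\delta$.

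Hence $f(x)=\epsilon\delta f_0(x/\delta)$ is $L_\infty$-smooth and consistent with all the answers. Its gap is at most $5\epsilon^2(4T/D+1)/L_\infty\le\Delta$. Since $\|g\|_1>1$, the claim follows. ∎
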